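# Accurate Multiple Sparse Recovery with Gaussian Dictionaries Is as Hard as Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many sparse vectors measured with one dictionary can be recovered faster together than separately. For an $n\times m$ Gaussian dictionary, with $n$ and the sparsity proportional to $m$, Mohimani, Babaie-Zadeh, Gorodnitsky and Jutten obtained a cost of $O(m^{1.376})$ per vector by combining Smoothed $\ell^0$ (SL0) with fast matrix multiplication. We study how far any algorithm can lower this cost. For $T=m^\tau$ vectors of norm at most one, with $\tau\ge1$, inverse-polynomial noise and error at most $m^{-1/2+o(1)}$, we prove that recovery on a randomized real RAM needs the exponent of multiplying $m\times m$ by $m\times T$ zero-one matrices on the same machine. This exponent is attained, with error proportional to the noise. For $T=m$ and fixed accuracy, we prove that a polynomial saving over matrix multiplication is possible if and only if it is possible for approximate multiplication with error polynomially below $m^{-1/2}\|M\|_F\|V\|_F$. This holds even if the decoder need only correlate with random sparse signals in Gaussian noise. Finally, we bound exact rational decoders from below by the tensor rank of matrix multiplication, up to logarithmic factors.

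**Index Terms:** Compressed Sensing, Sparse Component Analysis, Smoothed $\ell^0$, Matrix Multiplication, Lower Bounds.

## I. Introduction

In Sparse Component Analysis, one dictionary $A\in\mathbb R^{n\times m}$, $n<m$, produces many measurement vectors. These form a matrix $X\approx AS$, and the task is to find the $m\times T$ matrix $S$, whose columns are sparse.

The SL0 algorithm [2] was analyzed for this task in [1]. For Gaussian $A$, with $n/m$, the relative sparsity and the accuracy fixed, [1, Theorem 7] gives a cost of $O(m^2)$ for one vector. When $T/m\to\infty$, [1, Theorem 8] lowers this to $O(m^{1.376})$ per vector, by processing $m$ vectors at a time with the Coppersmith–Winograd algorithm. Other batch methods save work by precomputing with the dictionary [3].

Faster multiplication improves the exponent $1.376$ at once. We ask whether anything else can. A decoder is promised that its input is close to $AS$ with $S$ sparse. It also has a random dictionary, and it may answer approximately. Any of these facts might make decoding easier than multiplication.

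The promise is also the obstacle to a lower bound. To give a decoder a legal input, one apparently has to compute $AS$ first, and then the answer is already known. We overcome this by preparing a few dictionaries and a few data matrices from which many legal inputs can be assembled.

### A. Multiplication Exponents and Overview of the Results

Let $\operatorname{rk}(n,m,T)$ be the real tensor rank of multiplying an $n\times m$ by an $m\times T$ matrix. Let $\omega(\tau)$ be the exponent of $\operatorname{rk}(N,N,\lceil N^\tau\rceil)$. Let $\omega_*(\tau)$ be the exponent of the integer product of zero-one matrices of that shape, when all randomized algorithms are allowed. For $\tau\ge1$,

$$1+\tau\le\omega_*(\tau)\le\omega(\tau)\le1+\tau+\frac1{4\tau}.\tag{1}$$

The last inequality is the recent bound $\omega(1)\le9/4$ [4] and its rectangular extension [5], [6]. Our proofs do not need it.

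We take $n$ and the sparsity proportional to $m$, in the range covered by [1], and prove three results.

1. *High accuracy* (Theorem 1). Let $\tau\ge1$. A decoder that works for all sparse signals, tolerates some inverse-polynomial noise, and has error at most $m^{-1/2+o(1)}$ needs exponent $\omega_*(\tau)-\tau$ per vector. This exponent is attained.
2. *Fixed accuracy* (Theorem 2). Let $T=m$. Any constant correlation with noisy Bernoulli–Gaussian signals, obtained with exponent below $\omega_*(1)$, gives approximate multiplication of arbitrary matrices with exponent below $\omega_*(1)$. That in turn gives uniform stable recovery at every fixed accuracy, again with exponent below $\omega_*(1)$.
3. *Exact recovery* (Theorem 3). For every $\tau\ge0$, an exact decoder using rational operations and tests needs $m^{\omega(\tau)-o(1)}$ operations. This holds even if it knows the supports and may preprocess $A$ for free.

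These bounds are relative to matrix multiplication. Whether its exponent exceeds the trivial value is open.

Known lower bounds for sparse recovery and its batch version concern the number of measurements [7], [8]. Hardness relative to matrix multiplication is classical for exact inversion [9], and is known for accurate spectral computations on worst-case matrices [10]. Worst-case to average-case reductions such as [11]–[13] work over finite fields and start from an algorithm for multiplication itself. We know of no earlier reduction from matrix multiplication to sparse recovery with a Gaussian dictionary. The equivalence in Theorem 2 is of the kind introduced in [14]: a polynomial saving for one problem gives a possibly smaller saving for the others.

Section II sets up the model and the tools. Sections III, IV and V treat high accuracy, fixed accuracy and exact recovery.

## II. Definitions and Tools

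### A. Basic Definitions

A *Gaussian dictionary* has independent $N(0,1/n)$ entries. Fix $\alpha\in(0,1)$ and put $n=\lceil\alpha m\rceil$. The sparsity range of [1, Corollary 4] is described by

$$u(\beta)=\sqrt{\beta/\alpha}\,\Big(1+\sqrt{2\log(e/\beta)}\Big),\qquad
\rho(\alpha)=\sup_{\substack{0<\beta\le\alpha\\u(\beta)<1}}\frac{\beta}{2+2(1+\alpha^{-1/2})^2/(1-u(\beta))^2}.$$

Fix $0<r<\rho(\alpha)$, and put $k=\lfloor rm\rfloor$ and $T=\lceil m^\tau\rceil$. Fixed parameters are taken rational, implied constants may depend on them, and $m$ is large. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_c$ for the largest Euclidean norm of a column.

In Sections II–IV, algorithms run on a real RAM. Arithmetic, square roots, comparisons, and uniform or Gaussian random draws have unit cost. Addresses are integers of $O(\log m)$ bits. There is no floor instruction, but a polynomially bounded real can be rounded to inverse-polynomial precision by $O(\log m)$ comparisons. Time bounds hold on every input, and outputs are written in full.

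The exponent $\omega_*(\tau)$ is the infimum over algorithms on this machine that succeed with probability at least $2/3$. An upper bound $m^{\theta+o(1)}$ on cost means that $O(m^{\theta+\xi})$ is achievable for each fixed $\xi>0$. A quantity is *negligible* if it can be made smaller than any prescribed inverse power of $m$.

**Definition 1.** A matrix $S$ is *admissible* if its columns are $k$-sparse and $\|S\|_c\le1$. An algorithm is an *$(\epsilon,\delta)$-decoder* if a Gaussian dictionary $A$ has the following property with probability at least $0.95$. For every admissible $S$ and every $X$ with $\|X-AS\|_c\le\epsilon$, the output $\hat S$ on input $(A,X)$ satisfies $\|\hat S-S\|_c\le\delta$ with probability at least $0.95$.

**Definition 2.** Let $T=m$. Let the entries of $S$ be independent, standard normal with probability $q$ and zero otherwise. Let $X=AS+\nu E$, where $A$ is a Gaussian dictionary, $E$ is standard Gaussian, and $A,S,E$ are independent. An algorithm with input $(A,X)$ and output $\hat S\in[-1,1]^{m\times m}$ is a *weak decoder* if, for some fixed $q\in(0,1]$ and $\nu,c>0$,

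$$\mathbb E\langle\hat S,S\rangle\ge cm^2 .$$

**Remark 1.** Definition 1 is the type of guarantee given in [1, Theorem 7]. Definition 2 asks for much less. An estimator whose mean squared error beats that of the zero estimator by a constant factor becomes a weak decoder after clipping at a large constant and rescaling.

We use four known facts about random matrices.

- **(F1)** [15, Theorem II.13] For $p\ge p'$, the singular values of a standard Gaussian $p\times p'$ matrix lie within $\sqrt{p'}+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$.
- **(F2)** [16, Theorem 4.4.5] A $d\times d$ matrix with independent centered entries in $[-1,1]$ has norm at most $C_0\sqrt d/2$, except with probability $2e^{-d}$. Here $C_0$ is an absolute constant.
- **(F3)** [16, Theorem 9.1.1] If $\Psi$ has $p$ columns and independent $N(0,1/p)$ entries, then for each fixed $V$,
$$\mathbb E\sup_{\|y\|\le1}\big|\|\Psi^\top V^\top y\|-\|V^\top y\|\big|=O(\|V\|_F/\sqrt p).$$
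- **(F4)** [17] Let $N$ be a power of two. Let $W$ apply random signs, then the orthogonal Walsh–Hadamard transform, then a random permutation. Let $\Theta\in\mathbb R^{N\times n}$ have orthonormal columns, and suppose $4(\sqrt n+\sqrt{8\log(nN)})^2\log n\le\ell\le N$. Then any $\ell$ prescribed rows of $W\Theta$ form a matrix of norm at most $1.48\sqrt{\ell/N}$, except with probability $O(1/n)$.

### B. Working with Inexact Products

**Lemma 1.** The following can be computed with negligible error and negligible failure probability.

1. A product of shape $O(m)\times O(m)\times O(m^\tau)$ with polynomially bounded real entries, at cost $m^{\omega_*(\tau)+o(1)}$.
2. The matrix $(I-K^\top K)^{1/2}$ for $\|K\|\le1/2$, and the inverse of a positive definite matrix with spectrum in $[m^{-O(1)},m^{O(1)}]$. For matrices of order $O(m)$, the cost is $m^{\omega_*(1)+o(1)}$.

*Proof:* Round the entries to $O(\log m)$ binary digits and separate signs and digits. This leaves $O(\log^2m)$ zero-one products. Repeat each $O(\log m)$ times and take entrywise majorities.

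For the square root, use $O(\log m)$ terms of the binomial series. For the inverse, scale the matrix to $I-Z$ with $\|Z\|\le1-m^{-O(1)}$, and use $O(\log m)$ factors of $(I-Z)^{-1}=\prod_{j\ge0}(I+Z^{2^j})$. In both cases there are $O(\log m)$ products, and errors grow by at most a polynomial factor. ∎

A decoder for Gaussian inputs might fail on rounded ones. To prevent this, let $\mathcal D_\eta$ be the algorithm that adds independent $N(0,\eta^2)$ noise to every entry of $(A,X)$ and then runs $\mathcal D$.

**Lemma 2.** Let $\eta=m^{-b'}$, where $b'$ is a sufficiently large constant.

1. If $\mathcal D$ is an $(m^{-b},\delta)$-decoder, $S$ is fixed and admissible, and $A$ is Gaussian, then $\|\mathcal D_\eta(A,AS)-S\|_c\le\delta$ with probability at least $0.9$.
2. If $\mathcal D$ is a weak decoder, so is $\mathcal D_\eta$.
3. Consider polynomially many nonadaptive calls to $\mathcal D_\eta$. If their inputs are perturbed negligibly, the two runs can be coupled so that all answers agree except with negligible probability.

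*Proof:* By Pinsker's inequality, the total variation distance between $N(0,\Sigma)$ and $N(0,\Sigma+\eta^2I)$ in dimension $p$ is at most $\eta^2\sqrt p\,\|\Sigma^{-1}\|$.

In part 1, $\mathcal D$ receives $A'=A+\eta Z_1$ and $A'S+\eta(Z_2-Z_1S)$, where $Z_1,Z_2$ are standard Gaussian. The law of $A'$ is within $o(1)$ of that of $A$. The last term has column norms at most $m^{-b}$ with probability $1-o(1)$. So the success probability is at least $0.95^2-o(1)$.

In part 2, condition on $S$. The pair $(A,X)$ is Gaussian, and the map $(A,X)\mapsto(\sqrt nA,(X-AS)/\nu)$ makes it standard. When $\|S\|\le m^2$, this map has polynomial norm. The added noise therefore changes the law of $(A,X,S)$ by $o(1)$. Since $\sum|S_{it}|$ has $L^2$ norm at most $m^2$, the expected correlation changes by $o(m^2)$.

For part 3, the total variation distance between $N(y,\eta^2I)$ and $N(y',\eta^2I)$ is at most $\|y-y'\|/\eta$. Couple the noisy inputs of each call and take a union bound. ∎

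All decoder calls in our reductions are nonadaptive. We may therefore analyze the reductions as if the computations of Lemma 1 were exact.

### C. A Decoder that Tolerates Inexact Products

Our upper bounds use Iterative Hard Thresholding [18]. We first check that its standard analysis covers the whole sparsity range of [1].

**Lemma 3.** With probability tending to one, $\|A\|\le2+\alpha^{-1/2}$, and $\|A_J^\top A_J-I\|\le0.48$ for every set $J$ of at most $3k$ columns.

*Proof:* Since $r<\rho(\alpha)$ and $(1+\alpha^{-1/2})^2\ge4$, there is $\beta$ with $u=u(\beta)<1$ and $3r<v\beta$, where $v=\frac38(1-u)^2$. The function $u(\cdot)$ increases on $(0,1]$ and $u(e^{-2})>1$, so $\log(e/\beta)>3$. Hence

$$u(3r)^2\le vu^2\Big(1+\tfrac13\log\tfrac1v\Big)
\le\tfrac38\cdot\tfrac{1.33}{16}+\tfrac14u^2(1-u)^2\log\tfrac1{1-u}<0.045.$$

The last step uses $y\log(1/y)\le1/e$ and $u^2(1-u)\le4/27$. Thus $u(3r)<0.213$.

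There are at most $\exp(3rm\log(e/(3r)))$ sets of $3k$ columns. By (F1) and a union bound, with probability tending to one all their singular values lie in $[0.785,1.215]$. This gives the second claim. The first is immediate from (F1). ∎

Let $\mathcal H_k$ keep the $k$ largest entries, in magnitude, of each column.

**Lemma 4.** Let $A$ be as in Lemma 3, let $S$ be admissible, and let $\|X-AS\|_c\le\epsilon$. Put $S^0=0$ and

$$S^{j+1}=\mathcal H_k\big(S^j+A^\top(X-AS^j)+\Xi^j\big),\qquad\|\Xi^j\|_c\le\epsilon .\tag{2}$$

Then $\|S^j-S\|_c\le0.96^j+50(3+\alpha^{-1/2})\epsilon$.

*Proof:* Consider one column. Let $y$ be the argument of $\mathcal H_k$, and let $J$ be the union of the supports of $s$ and $s^{j+1}$. Since $s^{j+1}$ is a best $k$-sparse approximation of $y$, we have $\|s^{j+1}-s\|\le2\|(y-s)_J\|$. Also

$$y-s=(I-A^\top A)(s^j-s)+A^\top(x-As)+\xi^j .$$

Hence $\|s^{j+1}-s\|\le0.96\|s^j-s\|+2(\|A\|+1)\epsilon$, and the claim follows by induction. ∎

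## III. The Case of High Accuracy

For a square matrix $K$ with $\|K\|\le1/2$, the Halmos dilation [19]

$$\mathcal O(K)=\begin{pmatrix}K&(I-KK^\top)^{1/2}\\(I-K^\top K)^{1/2}&-K^\top\end{pmatrix}$$

is orthogonal. Our reduction rests on the identity

$$U\begin{pmatrix}V\\0\end{pmatrix}=\big(U\mathcal O(K)^\top\big)\begin{pmatrix}KV\\(I-K^\top K)^{1/2}V\end{pmatrix}.\tag{3}$$

The left side does not involve $K$. The first factor on the right does not involve $V$, and it is Gaussian if $U$ is. Yet the second factor contains $KV$. So any prepared dictionary can be paired with any prepared data matrix, and each pair gives a new product.

**Theorem 1.** Fix $\tau\ge1$ and $b>0$.

1. There is an $(m^{-b},Cm^{-b})$-decoder of cost $m^{\omega_*(\tau)+o(1)}$, where $C$ depends only on $\alpha$.
2. If $\delta\le m^{-1/2+o(1)}$, every $(m^{-b},\delta)$-decoder of cost $O(m^\theta)$ has $\theta\ge\omega_*(\tau)$.

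*Proof:* For part 1, run $O(\log m)$ steps of (2), computing the products by Lemma 1.

For part 2, write $w=\omega_*(\tau)$ and suppose that $\lambda=w-\theta>0$. Writing the output takes $mT$ steps, so $w>\theta\ge1+\tau$. Fix $\zeta\in(0,1)$ with

$$\zeta w<\lambda(w-1-\tau).\tag{4}$$

We will multiply zero-one matrices $M$ and $V$, of sizes $N\times N$ and $N\times\lceil N^\tau\rceil$, with exponent below $w$.

**Step 1: Blocks.** Put $m=\lceil N^{1/(1+\lambda-\zeta)}\rceil$ and $d=\lfloor m^{1-\zeta}\rfloor$, so that $2d\le k$. Cut $M$ into $d\times d$ blocks $M_{il}$ and $V$ into $d\times T$ blocks $V_{lj}$, padding with zeros. The indices $i,l$ take $L=O(m^\lambda)$ values, and $j$ takes $L'=O(m^{\tau\lambda})$ values.

The odd primes up to $O(\log N)$ have product greater than $N$. By the Chinese remainder theorem, it suffices to find every $M_{il}V_{lj}$ modulo each such prime $p$. Represent residues by integers of magnitude less than $p/2$. Fig. 1 shows one round of the computation.

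> 1. Draw a Gaussian dictionary $[U,U']$, where $U$ has $2d$ columns.
> 2. For each $(l,j)$, compute $X_{lj}=d^{-1/2}\,U\binom{V_{lj}}{0}$.
> 3. For each $(i,l)$, write $M_{il}$ modulo $p$ as a sum of two shares, each uniformly distributed. For each share $R$:
>    - Draw a uniform permutation matrix $\Pi$ and put $K=\Pi R/(C_0p\sqrt d)$.
>    - Compute $A=[U\mathcal O(K)^\top,U']$.
>    - For each $j$, run $\mathcal D_\eta(A,X_{lj})$. Multiply the first $d$ rows of the answer by $C_0pd$, round to integers in $[-pd,pd]$, and apply $\Pi^\top$.
> 4. For each $(i,l,j)$, add the results for the two shares modulo $p$.
>
> Fig. 1. One round of matrix multiplication by sparse recovery.

**Step 2: Each call is legal.** Fix a share $R$ and an index $j$. By (F2), $\|K\|\le1/2$ except with negligible probability. Conditionally on such a $K$, the matrix $A$ is a Gaussian dictionary. By (3), $X_{lj}=AS$, where $S$ is determined by $K$ and $V_{lj}$.

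This $S$ has at most $2d$ nonzero rows, and its columns have the same norms as those of $V_{lj}/\sqrt d$. It is therefore admissible. Its first $d$ rows equal $\Pi RV_{lj}/(C_0pd)$. By Lemma 2, the answer is within $\delta$ of $S$ in every column with probability at least $0.9$.

**Step 3: Each entry is usually correct.** A wrongly rounded entry contributes at least $(2C_0pd)^{-2}$ to the squared error of its column. After a successful call, the number of wrong entries in each column is thus at most

$$4C_0^2p^2d^2\delta^2\le d\,m^{-\zeta+o(1)}=o(d).$$

Before $\Pi^\top$ is applied, the positions of the wrong entries depend only on $\Pi R$, $V_{lj}$, $[U,U']$ and the decoder's randomness. Since $R$ is uniform, these are jointly independent of $\Pi$. So each prescribed entry of $RV_{lj}$ is wrong with probability at most $0.1+o(1)$.

Each entry of $M_{il}V_{lj}$ modulo $p$ is then wrong with probability at most $0.2+o(1)$. Entrywise majorities over $O(\log N)$ independent rounds are correct for all blocks and primes with probability $1-o(1)$.

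**Step 4: Cost.** A round prepares $2L^2$ dictionaries and $LL'$ data matrices. Since $\tau\ge1$, each costs $m^{w+o(1)}$. It makes $2L^2L'$ calls, each costing $m^{\theta+o(1)}$ including the rounding. There are polylogarithmically many rounds, so the total cost is

$$m^{w+(1+\tau)\lambda+o(1)}+m^{\theta+(2+\tau)\lambda+o(1)}=m^{w+(1+\tau)\lambda+o(1)}.$$

The exponent in $N$ is $(w+(1+\tau)\lambda)/(1+\lambda-\zeta)$. By (4) this is less than $w$, which contradicts the definition of $w$. ∎

**Remark 1.** Additive sharing is the self-correction of Blum, Luby and Rubinfeld [11]. Spreading errors by random permutations and then voting is used for matrix multiplication in [12], [13].

**Remark 2.** The error $m^{-1/2}$ is, up to a constant, the size of one entry of a flat $k$-sparse unit vector. The hard instances have a common, known support, so the bound also holds for jointly sparse recovery.

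**Remark 3.** The outer loop in [1, Fig. 2] has length logarithmic in $1/\delta$, so high accuracy does not change the exponent there. By padding and splitting, the case $\tau=1$ covers all batch sizes $m\le T\le m^{1+o(1)}$. In that range, the square-block strategy of [1] is optimal at high accuracy once the best multiplication algorithm is used. For longer batches, (1) bounds the optimal exponent per vector by $1+1/(4\tau)$.

## IV. The Case of Fixed Accuracy

In this section $T=m$ and $w=\omega_*(1)$. Identity (3) is no longer useful, because a weak decoder need only work when the supports are independent. Instead, we choose $S$ ourselves and hide one factor in the dictionary and the other in the *noise*.

### A. What a Weak Decoder Computes

Given a weak decoder, replace it by $\mathcal D_\eta$. Then symmetrize it: draw independent uniform signed permutation matrices $P_1,P_2,P_3$ and return

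$$\hat S=P_2^\top\,\mathcal D_\eta(P_1AP_2^\top,P_1XP_3^\top)\,P_3 .$$

The model of Definition 2 is invariant under these changes, so this is still a weak decoder. Let $D$ agree with $\hat S$ on the support of $S$ and vanish elsewhere. Put

$$f(A,E)=\mathbb E[D\mid A,E],\qquad\kappa=\nu\,\mathbb E\langle\hat S,S\rangle/m^2 .$$

Then $\|f\|_F\le m$, and $\kappa$ lies between two positive constants. Let $f=\sum_{j\ge0}f_j$ be the Hermite expansion, by total degree, in the standard Gaussian variables $(\sqrt nA,E)$.

**Lemma 5.** $f_2(A,E)=\kappa A^\top E$.

*Proof:* The symmetrization gives $f(P_1AP_2^\top,P_1EP_3^\top)=P_2f(A,E)P_3^\top$ for all signed permutations, and each $f_j$ inherits this identity. Entry $(i,t)$ of $f_2$ is thus odd in the column $a_i$ and odd in the column $e_t$. Having degree two, it is a bilinear form in them. Invariance under $P_1$ makes it a multiple of $a_i^\top e_t$. The permutations in $P_2,P_3$ make the multiple independent of $(i,t)$. Hence $f_2=\kappa'A^\top E$ for some $\kappa'$.

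Since $\mathbb E\|A^\top E\|_F^2=m^2$, orthogonality of the expansion gives $\kappa'm^2=\mathbb E\langle D,A^\top E\rangle$.

Condition on $A$ and on the support of $S$, and let $(i,t)$ belong to that support. The variable $a_i^\top e_t-\nu S_{it}$ is centered and jointly Gaussian with $X$. Its covariance with $x_t$ is $\nu a_i-\nu a_i=0$, and it is uncorrelated with the other columns. It is therefore conditionally independent of $X$, and hence of $\hat S$. It follows that

$$\mathbb E[D_{it}\,a_i^\top e_t]=\nu\,\mathbb E[\hat S_{it}S_{it}].$$

Summing over $(i,t)$ gives $\kappa'=\kappa$. ∎

### B. Extracting One Product

Let $K,K'$ be $n\times n$ matrices of norm at most one. Let $G,G'$ be Gaussian dictionaries, let $H,H'$ be standard Gaussian $n\times m$ matrices, and let $S$ be as in Definition 2, all independent. For $0\le z\le1/2$, put

$$A_z=zK^\top G+(I-z^2K^\top K)^{1/2}G',\qquad E_z=zK'H+(I-z^2K'K'^\top)^{1/2}H'.\tag{5}$$

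The triple $(A_z,S,E_z)$ has exactly the law in Definition 2. Let $D_z$ be the answer on $(A_z,A_zS+\nu E_z)$, restricted to the support of $S$.

Fix $\zeta>0$ and an integer $J\ge1+1/\zeta$. Choose constants $\beta_0,\dots,\beta_J$ such that $\sum_h\beta_h(h/J)^j$ equals $1$ for $j=2$ and $0$ for the other $j\in\{0,\dots,J\}$. They exist because the system is Vandermonde. Define

$$F=m^{2\zeta}\sum_{h=0}^J\beta_hD_{z_h},\qquad z_h=m^{-\zeta}h/J.\tag{6}$$

**Lemma 6.** We always have $\|F\|_F=O(m^{1+2\zeta})$. Moreover,

$$\mathbb E\,\big\|\mathbb E[F\mid G,H]-\kappa G^\top KK'H\big\|_F^2=O(1).$$

*Proof:* The first claim follows from $\|D_z\|_F\le m$.

For a linear contraction $\mathcal K$ and independent standard Gaussian vectors $g,g'$, define

$$(\mathcal T_{\mathcal K}\phi)(g)=\mathbb E_{g'}\,\phi\big(\mathcal Kg+(I-\mathcal K\mathcal K^\top)^{1/2}g'\big).$$

By Jensen's inequality, this operator is a contraction on $L^2$. It maps the Hermite generating function $\exp(\langle y,g\rangle-\|y\|^2/2)$ to the same function with $\mathcal K^\top y$ in place of $y$. Comparing terms of degree $j$ in $y$ gives $\mathcal T_{z\mathcal K}f_j=z^j\mathcal T_{\mathcal K}f_j$.

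Take $\mathcal K(G,H)=(K^\top G,K'H)$ and $\Phi_j=\mathcal T_{\mathcal K}f_j$. Then

$$\mathbb E[D_z\mid G,H]=\sum_jz^j\Phi_j,\qquad\mathbb E\|\Phi_j\|_F^2\le m^2.$$

By Lemma 5, $\Phi_2=\kappa G^\top KK'H$. The combination (6) keeps this term and cancels the others of degree at most $J$. The remaining terms have $L^2$ norm $O(m^{1+2\zeta-\zeta(J+1)})=O(1)$. ∎

**Remark 1.** The identity at the end of the proof of Lemma 5 is a form of Gaussian integration by parts. The operator $\mathcal T_{\mathcal K}$ is the classical Mehler transform [20]. Isolating one degree by combining noise operators is a device familiar from Pisier's work on $K$-convexity [21].

We also need to remove large singular values. The following is a regularized version of the randomized range finder [22].

**Lemma 7.** Let $V$ be $N\times N$ with $\|V\|_F\le\sqrt N$. Fix $\xi\in(0,1/2)$ and put $p=\lceil N^{1-2\xi}\rceil$. At cost $N^{w-2\xi(w-2)+o(1)}$, and with probability at least $0.98$, we can write $V=V_1+V_2$, where $V_1$ is given as a product of an $N\times p$ and a $p\times N$ matrix, and $\|V_2\|=O(N^\xi)$.

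*Proof:* Take $\Psi$ as in (F3), and put $Z=V\Psi$ and $\mu=N/p$. Set

$$V_1=Z(Z^\top Z+\mu I)^{-1}Z^\top V,\qquad V_2=V-V_1=\mu(ZZ^\top+\mu I)^{-1}V.$$

By (F3) and Markov's inequality, with probability at least $0.99$ we have $\|V^\top y\|\le\|Z^\top y\|+O(\sqrt\mu)$ for all unit $y$. Then $VV^\top\preceq C_1(ZZ^\top+\mu I)$ for a constant $C_1$, and so $V_2V_2^\top\preceq C_1\mu I$.

Every product needed has one dimension $p$ and the others at most $N$. Cutting it into $p\times p$ blocks gives the cost

$$(N/p)^2p^{w+o(1)}=N^{w-2\xi(w-2)+o(1)}.\tag{7}$$

The inverse has order $p$ and is covered by Lemma 1. ∎

### C. The Equivalence

**Theorem 2.** For $T=m$, the following statements are equivalent.

- **(a)** There is a weak decoder with cost exponent less than $\omega_*(1)$.
- **(b)** For some $a>0$, there is an algorithm with cost exponent less than $\omega_*(1)$ which, given any real $N\times N$ matrices $M,V$, returns with probability at least $2/3$ a matrix $Y$ satisfying
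$$\|Y-MV\|_F\le N^{-1/2-a}\|M\|_F\|V\|_F.$$
- **(c)** There are constants $C$ and $\theta<\omega_*(1)$ such that, for every fixed $\epsilon\in(0,1)$, some $(\epsilon,C\epsilon)$-decoder has cost $O(m^\theta)$.

*Proof:* Each statement implies $w>2$, because outputs have quadratic size. Steps 1–4 prove (a)⇒(b). Let the weak decoder have cost $O(m^\theta)$, and put $\lambda=w-\theta$. By the Coppersmith–Winograd bound, $0<\lambda\le w-2<1/2$. Fix $\zeta>0$ with $6\zeta<\lambda(w-2)$.

**Step 1: Flattening.** Suppose first that $\|M\|,\|V\|\le1$. Pad so that $N$ is a power of two. Put $m=\lceil N^{1/(1+\lambda)}\rceil$ and $L=\lceil N/n\rceil=\Theta(m^\lambda)$.

Replace $(M,V)$ by $(MW^\top,WV)$, with $W$ as in (F4). This costs $O(N^2\log N)$ and preserves the product. Cut both matrices into $n\times n$ blocks $M_{il},V_{lj}$, padding with zeros.

Apply (F4), with $\ell=O(n\log n)$, to an $n$-dimensional space containing the range of each original block column of $V$, and likewise for $M^\top$. There are $2L^2=o(n)$ blocks. So, with probability $1-o(1)$, they all have norm at most

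$$\sigma=C_2\sqrt{(\log m)/L},$$

where $C_2$ is a constant. Condition on such a $W$.

**Step 2: The estimate and its cost.** Draw $G$ and $H$ once. Perform $Q=\lceil m^{6\zeta}\rceil$ rounds. In each round, draw an independent triple $(G',H',S)$ for each $l$. For every $(i,l,j)$, form the matrix (6) with $K=M_{il}/\sigma$ and $K'=V_{lj}/\sigma$, using fresh randomness in each decoder call. Sum these matrices over $l$, average over the rounds, and call the result $\bar F_{ij}$. Put

$$Y_{ij}=\frac{\sigma^2}{\kappa}\,(GG^\top)^{-1}G\;\bar F_{ij}\;H^\top(HH^\top)^{-1}.\tag{8}$$

In (5), the matrices $A_z$ and $A_zS$ do not depend on $j$, and $E_z$ does not depend on $i$. A round therefore needs only $O(L^2)$ computations of the kinds in Lemma 1. Each of its $O(L^3)$ decoder inputs is assembled by one addition. The total cost is

$$Q\big(L^2m^{w+o(1)}+L^3m^\theta\big)=m^{w+2\lambda+6\zeta+o(1)}.$$

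By the choice of $\zeta$, the exponent $(w+2\lambda+6\zeta)/(1+\lambda)$ in $N$ is less than $w$.

**Step 3: The error.** Conditionally on $(G,H)$, the $QL$ terms of $\bar F_{ij}$ are independent. Lemma 6 bounds both their variances and their biases, and gives

$$\mathbb E\big\|\bar F_{ij}-\kappa\sigma^{-2}G^\top(MV)_{ij}H\big\|_F^2=O\big(Lm^{2+4\zeta}/Q+L^2\big).$$

Since $\alpha<1$, (F1) shows that $\|(GG^\top)^{-1}G\|=O(1)$ and $\|H^\top(HH^\top)^{-1}\|=O(m^{-1/2})$, except with negligible probability. Summing over the $L^2$ blocks, the expectation of $\|Y-MV\|_F^2$ over this event is

$$O\Big(\frac{L^2\sigma^4}{m}\big(Lm^{2-2\zeta}+L^2\big)\Big)=O\big(Nm^{-2\zeta}\log^2m\big).$$

Thus $\|Y-MV\|_F^2\le Nm^{-\zeta}$ with probability $1-o(1)$.

The number $\kappa$ need not be known. Estimate it by averaging $\nu\langle\hat S,S\rangle/m^2$ over $Q$ independently simulated instances. Each sample has bounded second moment, so the relative error is at most $m^{-\zeta}$ with probability $1-o(1)$. Since $\|MV\|_F\le\sqrt N$, using this estimate in (8) gives

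$$\|Y-MV\|_F=O(\sqrt N\,m^{-\zeta/2})\le N^{1/2-a_0},\qquad a_0=\zeta/4.$$

**Step 4: Arbitrary factors.** Scale nonzero $M,V$ to have Frobenius norm $\sqrt N$. Apply Lemma 7 to both, with $\xi=a_0/4$, and write

$$MV=M_1V+M_2V_1+M_2V_2.$$

Compute the first two terms from their factorizations, at the cost (7). Apply Steps 1–3 to the last term after rescaling. The error is $O(N^{2\xi+1/2-a_0})\le N^{1/2-a_0/3}$ with probability at least $0.96-o(1)$. This proves (b).

**Step 5: (b)⇒(c).** We may assume $a<1$. Repeat the algorithm $O(\log m)$ times, and select an output within twice the error bound of more than half the outputs. This makes the failure probability $o(1)$ and at most triples the error.

Run $O(1+\log(1/\epsilon))$ steps of (2), padding all matrices to order $m$. Inductively, by Lemma 4, both factors of each product $MV$ have Frobenius norm $O(\sqrt m)$. Its estimate $Y$ therefore has squared Frobenius error $O(m^{1-2a})$.

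To control every column, draw a Gaussian matrix $\Psi$ with $O(\log m)$ rows and compute $\Psi Y-(\Psi M)V$. This costs $O(m^2\log m)$. By the chi-squared tail bound, with probability $1-o(1)$ it gives every column error to within a factor two. Only $O(m^{1-a})$ columns have estimated error above $m^{-a/2}$. Recompute these by Lemma 1, at cost $m^{w-a(w-2)+o(1)}$ as in (7).

Now $\|\Xi^j\|_c=O(m^{-a/2})\le\epsilon$, and Lemma 4 gives (c).

**Step 6: (c)⇒(a).** Take $q=r/2$ and $\epsilon=\nu$. With probability $1-o(1)$, the matrix $S/\sqrt m$ is admissible and $\|\nu E/\sqrt m\|_c\le\nu$. Apply the decoder to $X/\sqrt m$ and rescale. With probability at least $0.9$, the result $\tilde S$ satisfies $\sum|\tilde S_{it}-S_{it}|\le C\nu m^2$.

Output $\hat S=\operatorname{sign}(\tilde S)$. For real $s,\tilde s$, the number $s\operatorname{sign}(\tilde s)$ is at least $|s|-2|\tilde s-s|$, and also at least $-|s|$. Moreover, $m^{-2}\sum|S_{it}|\to q\sqrt{2/\pi}$ in $L^1$. Hence

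$$\mathbb E\langle\hat S,S\rangle\ge\big(0.8\,q\sqrt{2/\pi}-2C\nu-o(1)\big)m^2,$$

which proves (a) for small $\nu$. ∎

**Remark 2.** The exponent $-1/2$ in (b) is where sampling stops helping. Sampling $O(N^{1-2a})$ column-row pairs gives error $N^{-1/2+a}\|M\|_F\|V\|_F$ [23]. By (7), this saves a polynomial factor whenever $w>2$. See [24] for recent work on the tradeoff between speed and accuracy.

**Remark 3.** We do not prove that (b) is false. Theorem 2 thus ties fixed-accuracy recovery to approximate multiplication, whereas Theorem 1 ties accurate recovery to exact multiplication.

## V. The Case of Exact Recovery

Here a decoder is a computation tree with operations $+,-,\times,/$, sign tests and arbitrary real constants. We count only multiplications and divisions with an operand computed from $X$, so preprocessing of $A$ is free. For a set $\Lambda$ of positions, $\mathbb R^\Lambda$ denotes the $m\times T$ matrices supported on $\Lambda$. The proof uses Strassen's power series method [25], followed by two covering arguments.

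**Theorem 3.** Let $\Lambda$ have at least $k\ge1$ positions in every column. Suppose that, for a set of pairs $(A,S)\in\mathbb R^{n\times m}\times\mathbb R^\Lambda$ of positive Lebesgue measure, a tree maps $(A,AS)$ to $S$ with at most $\ell$ counted operations. Then

$$\operatorname{rk}(n,m,T)\le2\ell\,\Big\lceil\frac mk\log(2mT)\Big\rceil\Big\lceil\frac nk\log(2nT)\Big\rceil .$$

In particular, $\ell\ge m^{\omega(\tau)-o(1)}$ for $n,k=\Theta(m)$ and every fixed $\tau\ge0$.

*Proof:*

**Step 1: Expansion.** Some path of the tree is followed on a subset of positive measure. Each output on this path, evaluated at $(A,AS)$, is a rational function equal to $S_{it}$ on that subset. It therefore equals $S_{it}$ identically.

Fix a point $(A_0,S_0)$ of the subset. For each intermediate value $\phi(A,X)$, expand

$$\phi\big(A_0+M,(A_0+M)(S_0+V)\big),\qquad V\in\mathbb R^\Lambda .$$

Let $\phi_{ij}$ be the part of degree $i$ in $M$ and $j$ in $V$. Let $\nabla\phi$ be the gradient with respect to $X$ at $(A_0,A_0S_0)$, and put $B(\phi)=\phi_{11}-\langle\nabla\phi,MV\rangle$. The map $B$ is linear and vanishes on inputs and constants. It also satisfies

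$$B(\phi\psi)=\phi_{00}B(\psi)+\psi_{00}B(\phi)+\phi_{10}\psi_{01}+\psi_{10}\phi_{01}.$$

For a quotient, apply this rule to $(\phi/\psi)\psi$ and solve for $B(\phi/\psi)$. The last two terms vanish in an uncounted operation. So all the forms $B(\phi)$ lie in the span of at most $2\ell$ bilinear forms of rank one.

For the output at $(i,t)\in\Lambda$, we have $\phi_{11}=0$ and $\langle\nabla\phi,A_0V\rangle=\phi_{01}=V_{it}$. The second identity shows that these gradients are linearly independent. They span a space $\mathcal W\subseteq\mathbb R^{n\times T}$ of dimension at least $kT$. By the first identity, $2\ell$ bilinear multiplications compute all the forms

$$\langle Z,MV\rangle,\qquad Z\in\mathcal W,\quad V\in\mathbb R^\Lambda.\tag{9}$$

**Step 2: Removing the restriction on $V$.** A random row permutation of $\Lambda$ covers each position with probability at least $k/m$. Hence some $\lceil(m/k)\log(2mT)\rceil$ row permutations $\Pi_j$ cover all positions. Every $V$ can then be written as $\sum_j\Pi_jV_j$, with $V_j\in\mathbb R^\Lambda$ depending linearly on $V$. Since $MV=\sum_j(M\Pi_j)V_j$, that many copies of (9) handle all $V$.

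**Step 3: Removing the restriction on $Z$.** For signed permutations $P,P'$, we have

$$\langle PZP',MV\rangle=\langle Z,(P^\top M)(VP'^\top)\rangle.$$

So each translate $P\mathcal WP'$ costs the same as $\mathcal W$. The average of the orthogonal projectors onto these translates commutes with all signed row and column permutations. It is thus a multiple of the identity, and its trace shows that the multiple is at least $k/n$.

Let $\mathcal U$ be the span of the translates chosen so far. Adding a translate $\mathcal W'$ raises its dimension by the rank of the product of the projectors onto $\mathcal U^\perp$ and $\mathcal W'$. This rank is at least the trace of the product, whose average is at least $(k/n)\dim\mathcal U^\perp$. Therefore $\lceil(n/k)\log(2nT)\rceil$ suitable translates span $\mathbb R^{n\times T}$. Together they compute every entry of $MV$. ∎

**Remark 1.** By Fubini's theorem, the bound extends to randomized trees and to random signals with a density on such a support. For $T=1$ it shows that exact decoding needs $m^{2-o(1)}$ operations even after preprocessing. It does not apply to approximate algorithms such as SL0, which are the subject of Theorems 1 and 2.

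## VI. Conclusion

For Gaussian dictionaries in the proportional regime of [1], and for $m^\tau$ signals with $\tau\ge1$, accurate uniform recovery has exponent exactly $\omega_*(\tau)-\tau$ per vector. At that accuracy, the exponent $1.376$ of [1] can be lowered through square or rectangular matrix multiplication and in no other way. At fixed accuracy and $T=m$, a further polynomial saving is equivalent to one for approximate multiplication, even if the decoder need only correlate with noisy random signals.

Two questions remain open. One is whether the approximate multiplication of Theorem 2 is as hard as exact multiplication. The other is whether Theorem 1 extends to $\tau<1$, where preparing the dictionaries is too expensive for our reduction.
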